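# A Short Proof of the Tracking Guarantees of Discrete-Time Incremental LPV Control via Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koelewijn, Tóth and Weiland control discrete-time nonlinear plants with constant input and measurement matrices by designing a Linear Parameter-Varying (LPV) controller for the differential form and integrating it from a target trajectory to the current state. Their main theorem transfers stability and an $\ell_2$-gain bound, valid under arbitrary scheduling, from the LPV loop to the nonlinear loop. We give a short proof of this theorem for the deviation of any closed-loop trajectory from the controller's target, which may be any plant trajectory. The deviation is an average of responses of the LPV loop, so it obeys the same bounds. The original assumption of a quadratic storage function is not needed. A scalar example shows that the theorem is false if it is read as a statement about two arbitrary trajectories under a fixed target. Given a strict quadratic dissipation inequality, we recover that stronger property with a different controller.

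## I. Introduction

*Linear Parameter-Varying* (LPV) methods allow nonlinear controllers to be designed by convex optimization. Applied directly to a nonlinear model, they certify a single equilibrium, which is too little for tracking. A remedy is to design a controller for the differential form of the plant and integrate it along a path from the target to the current state. In continuous time, this was done by Manchester and Slotine [2] for state feedback and in [3] for output feedback. In discrete time, it was done in [4] for state feedback and by Koelewijn, Tóth and Weiland [1] for output feedback.

The main result of [1], Theorem 11, asserts that the nonlinear loop inherits the stability and $\ell_2$-gain bound of the LPV loop in an incremental sense. Its proof uses families of trajectories and geodesics to identify the differential form of the controller, with part of the derivation taken from the continuous-time theory. It then invokes the theorem of [5] that differential dissipativity implies incremental dissipativity.

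A shorter route starts from global linearization [6, Ch. 4], which expresses a difference of trajectories through averaged Jacobians. The closest argument we know is in [7, Def. 5 and Thm. 6], where a quadratic dissipation inequality is passed from the Jacobians to their averages, for differences between consecutive time instants. That route still needs a storage function, from which gain and stability are then derived separately.

Our contribution is a proof from a single identity: *the tracking error is the mean response of the LPV loop to a random scheduling sequence.* It applies to the plants of [1], which have $\mathcal C_1$ dynamics on a convex state set and constant input and measurement matrices. If the LPV loop is $\ell_2$-gain stable under arbitrary scheduling, both bounds follow at once, with unchanged constants and no storage function. The underlying fact, that a product of averages is an average of products, is familiar from the invariance of the joint spectral radius under convex hulls [8].

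The scope of the theorem needs care. In [1], a star marks both the controller's target and the second trajectory in the definition of incremental gain. We prove the theorem when these coincide, for every target. This property is called a *universal* gain bound in [2], and is known to be weaker than a bound for arbitrary pairs [9]. For arbitrary pairs under a fixed target, which is what [1, Defs. 1 and 2] literally require, we show that the statement is false.

Section II fixes the setting. Section III contains the proof and, separately, a different controller that handles arbitrary pairs under a strict quadratic dissipation inequality. The counterexample is in Section IV, and Section V concludes.

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|s\|_2^2=\sum_k\|s_k\|^2$. Vectors are stacked by $\operatorname{col}$, and $\mathbb E$ denotes expectation. A function $\beta(s,k)$ is in $\mathcal{KL}$ if it is continuous and strictly increasing in $s$, vanishes at $s=0$, and decreases to zero in $k$.

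## II. Problem Definition

As in [1], the generalized plant is

$$
\begin{aligned}
x_{k+1}&=f(x_k)+B_{\rm w}w_k+B_{\rm u}u_k,\\
z_k&=h_{\rm z}(x_k)+D_{\rm zw}w_k+D_{\rm zu}u_k,\\
y_k&=C_{\rm y}x_k+D_{\rm yw}w_k,
\end{aligned}\tag{1}
$$

with disturbance $w$, control input $u$, performance output $z$ and measurement $y$. The maps $f,h_{\rm z}$ are $\mathcal C_1$ on an open convex set $\mathcal X\subseteq\mathbb R^{n_{\rm x}}$ containing the origin. A *trajectory* is a solution on $\mathbb N$ with all $x_k\in\mathcal X$.

An LPV embedding of the differential form consists of a compact set $\mathcal P$, a scheduling map $\psi:\mathcal X\to\mathcal P$, and matrix functions with

$$
A(\psi(x))=\frac{\partial f}{\partial x}(x),\qquad C_{\rm z}(\psi(x))=\frac{\partial h_{\rm z}}{\partial x}(x).\tag{2}
$$

The differential controller, with its four matrices collected in $K$, is

$$
\operatorname{col}(\delta x_{{\rm c},k+1},\delta u_k)=K(\rho_k)\operatorname{col}(\delta x_{{\rm c},k},\delta y_k).\tag{3}
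$$

We make explicit the regularity left implicit in [1]: $A,C_{\rm z},K$ are continuous (for instance affine or polynomial) and $\psi$ is Borel measurable. With $\delta\chi=\operatorname{col}(\delta x,\delta x_{\rm c})$, the *LPV loop* is

$$
\begin{bmatrix}\delta\chi_{k+1}\\ \delta z_k\end{bmatrix}
=M(\rho_k)\begin{bmatrix}\delta\chi_k\\ \delta w_k\end{bmatrix},\tag{4}
$$

where

$$
M(\rho)=
\underbrace{\begin{bmatrix}A(\rho)&0&B_{\rm w}\\0&0&0\\C_{\rm z}(\rho)&0&D_{\rm zw}\end{bmatrix}}_{M_0(\rho)}
+\underbrace{\begin{bmatrix}0&B_{\rm u}\\I&0\\0&D_{\rm zu}\end{bmatrix}}_{U}
K(\rho)
\underbrace{\begin{bmatrix}0&I&0\\C_{\rm y}&0&D_{\rm yw}\end{bmatrix}}_{Y}.\tag{5}
$$

**Definition 1** ($\ell_2$-gain stability). The LPV loop is *$\ell_2$-gain stable with bound $\gamma$* if there are $\beta\in\mathcal{KL}$ and a function $\zeta\ge0$ with $\zeta(0)=0$ such that, for all $\rho\in\mathcal P^{\mathbb N}$, its solutions satisfy

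$$
\begin{aligned}
\|\delta\chi_k\|&\le\beta(\|\delta\chi_0\|,k)&&\text{if }\delta w=0,\\
\|\delta z\|_2&\le\gamma\|\delta w\|_2+\zeta(\delta\chi_0)&&\text{if }\delta w\in\ell_2.
\end{aligned}\tag{6}
$$

*Remark 2.* In addition to stability, [1] assumes a storage function $V(\chi)=\chi^\top P\chi$, $P\succ0$, such that all solutions of (4) satisfy

$$
V(\delta\chi_{k+1})+\|\delta z_k\|^2\le V(\delta\chi_k)+\gamma^2\|\delta w_k\|^2.\tag{7}
$$

This hypothesis implies (6), even if asymptotic stability is assumed only for each $\rho$ separately. Summing (7) gives the gain bound with $\zeta=\sqrt V$. The norms of the $k$-step transition matrices, induced by $\sqrt V$, are continuous on the compact space $\mathcal P^{\mathbb N}$ and decrease pointwise to zero. By Dini's theorem they do so uniformly, which gives $\beta$.

Choose any trajectory $(x^*,w^*,u^*,z^*,y^*)$ of (1) as the *target*. The controller of [1, Eqs. (18), (19)] is

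$$
\begin{bmatrix}x_{{\rm c},k+1}\\u_k-u_k^*\end{bmatrix}
=\left(\int_0^1K(\bar\rho_k(\lambda))\,d\lambda\right)
\begin{bmatrix}x_{{\rm c},k}\\y_k-y_k^*\end{bmatrix},
\qquad
\bar\rho_k(\lambda)=\psi\big(x_k^*+\lambda(x_k-x_k^*)\big).\tag{8}
$$

The closed-loop state is $\chi=\operatorname{col}(x,x_{\rm c})$. The target is itself a closed-loop trajectory, with $\chi^*=\operatorname{col}(x^*,0)$.

**Definition 3** ($\ell_{\rm i2}$-gain stability). Let $\Delta$ denote the difference of two closed-loop trajectories, and consider the bounds

$$
\begin{aligned}
\|\Delta\chi_k\|&\le\beta(\|\Delta\chi_0\|,k)&&\text{if }\Delta w=0,\\
\|\Delta z\|_2&\le\gamma\|\Delta w\|_2+\zeta(\Delta\chi_0)&&\text{if }\Delta w\in\ell_2,
\end{aligned}\tag{9}
$$

with fixed $\beta,\zeta$ of the kind in Definition 1. The closed loop is *$\ell_{\rm i2}$-gain stable with bound $\gamma$ relative to the target* if (9) holds whenever the second trajectory is the target. It is so *for arbitrary pairs* if (9) holds for any two trajectories.

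## III. Closed-Loop Analysis

### A. Overview

The proof has two steps:

1. The error obeys (4) with $M$ replaced by its average along a segment.
2. The solution of this averaged system is an average of solutions of (4).

Section III-B gives the whole proof. Section III-C derives the convergence statement made within the proof of [1, Thm. 11]. Section III-D concerns a different controller and is independent of both.

### B. Stability and gain relative to the target

**Theorem 4** (Closed-loop $\ell_{\rm i2}$-gain). *Let the LPV loop (4) be $\ell_2$-gain stable with bound $\gamma$. Then, for every target, the interconnection of (1) and (8) is $\ell_{\rm i2}$-gain stable relative to that target, with the same $\gamma$, $\beta$ and $\zeta$.*

*Proof.* Fix the target and a closed-loop trajectory. This fixes the functions $\bar\rho_k:[0,1]\to\mathcal P$, which are defined because $\mathcal X$ is convex. By (2) and the fundamental theorem of calculus,

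$$
f(x_k)-f(x_k^*)=\left(\int_0^1A(\bar\rho_k(\lambda))\,d\lambda\right)\Delta x_k,
$$

and likewise for $h_{\rm z}$ and $C_{\rm z}$. Subtract the target's equations from (1) and insert (8). Since $U$ and $Y$ in (5) are constant,

$$
\begin{bmatrix}\Delta\chi_{k+1}\\ \Delta z_k\end{bmatrix}
=\left(\int_0^1M(\bar\rho_k(\lambda))\,d\lambda\right)
\begin{bmatrix}\Delta\chi_k\\ \Delta w_k\end{bmatrix}.\tag{10}
$$

Let $\lambda_0,\lambda_1,\dots$ be independent and uniform on $[0,1]$. Run (4) with

$$
\rho_k=\bar\rho_k(\lambda_k),\qquad \delta\chi_0=\Delta\chi_0,\qquad \delta w=\Delta w.
$$

The state $\delta\chi_k$ depends only on $\lambda_0,\dots,\lambda_{k-1}$, so it is independent of $M(\rho_k)$. Taking expectations in (4) therefore gives the recursion (10), with the same input and initial state. Hence

$$
\Delta\chi_k=\mathbb E\,\delta\chi_k,\qquad \Delta z_k=\mathbb E\,\delta z_k\qquad(k\in\mathbb N).\tag{11}
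$$

By convexity, $\|\Delta\chi_k\|\le\mathbb E\|\delta\chi_k\|$ and $\|\Delta z\|_2^2\le\mathbb E\|\delta z\|_2^2$. Every sample satisfies (6), whose right-hand sides are not random. This proves (9). ∎

### C. Convergence to the target

**Corollary 5** (Convergence). *Under the hypothesis of Theorem 4, every trajectory of (1) and (8) with $w_k-w_k^*\to0$ satisfies*

$$
(\chi_k-\chi_k^*,\;u_k-u_k^*,\;z_k-z_k^*,\;y_k-y_k^*)\to0.
$$

*If $w=w^*$, the convergence is exponential.*

*Proof.* By (6), every $N$-step transition matrix of (4) has norm at most $\beta(1,N)$, which is below $1/2$ for some $N$. Splitting longer products into blocks of length $N$ shows that they decay exponentially, uniformly in $\rho$. As $M$ is bounded, variation of constants gives $c>0$ and $\sigma\in(0,1)$ with

$$
\|\delta\chi_k\|\le c\,\sigma^k\|\delta\chi_0\|+c\sum_{j<k}\sigma^{k-1-j}\|\delta w_j\|.
$$

By (11), the same holds with $\Delta$ in place of $\delta$. This proves the claims for $\Delta\chi$. By (1), (8) and (10), the other errors are uniformly bounded matrices applied to $\operatorname{col}(\Delta\chi_k,\Delta w_k)$. ∎

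### D. A different controller for arbitrary pairs

Section IV shows that (8) need not satisfy (9) for arbitrary pairs. If (7) is strict, as in the matrix inequalities of [1], another controller does. It measures only $y$ and the part $Hx$ of the state on which the scheduling depends. The construction adapts the matrix completion argument of Parrott [10].

**Theorem 6** (Arbitrary pairs). *Suppose that (7) holds strictly whenever $(\delta\chi_k,\delta w_k)\ne0$. Let $H$ be a matrix such that $\mathcal X$ and $\psi$ are invariant under translations in $\ker H$; the choice $H=I$ always qualifies. Then there are $\theta\in(0,1)$ and a controller of the same order as (3), measuring only $y_k$ and $Hx_k$, such that any two closed-loop trajectories in $\mathcal X$ satisfy*

$$
V(\Delta\chi_{k+1})+\|\Delta z_k\|^2\le\theta\big(V(\Delta\chi_k)+\gamma^2\|\Delta w_k\|^2\big).\tag{12}
$$

*In particular, this closed loop is $\ell_{\rm i2}$-gain stable with bound $\gamma$ for arbitrary pairs.*

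*Proof.* For $v=\operatorname{col}(\chi,w)$ and $r=\operatorname{col}(\chi,z)$, use the inner product norms

$$
|v|^2=V(\chi)+\gamma^2\|w\|^2,\qquad |r|^2=V(\chi)+\|z\|^2.
$$

By compactness, there is $\theta\in(0,1)$ with $|M(\rho)v|^2<\theta|v|^2$ for all $\rho\in\mathcal P$ and $v\ne0$. Define

$$
G(v)=\operatorname{col}\big(f(x)+B_{\rm w}w,\;0,\;h_{\rm z}(x)+D_{\rm zw}w\big),
$$

whose Jacobian is $G'(v)=M_0(\psi(x))$. Put $L=G'(0)$, and let $\mathcal N=\{v:Hx=0,\ Yv=0\}$ be the space of unmeasured directions.

For $n\in\mathcal N$ we have $G'(v+n)=G'(v)$. Thus $G(v+n)-G(v)$ does not depend on $v$, and equals $\int_0^1G'(tn)n\,dt=Ln$. Differentiating in $n$ and using $Yn=0$ gives $M(\psi(x))n=Ln$ for all $x\in\mathcal X$. Hence $|Ln|^2<\theta|n|^2$ for nonzero $n\in\mathcal N$, and

$$
Q(r)=\max_{n\in\mathcal N}\big(|r+Ln|^2-\theta|n|^2\big)\ \ge\ |r|^2
$$

is a positive definite quadratic form. Let $\Pi$ be the $Q$-orthogonal projection with kernel $\operatorname{im}U$. Then $\Pi=I+UT$ for some matrix $T$.

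Split $v_k=\operatorname{col}(\chi_k,w_k)$ as $m_k+n_k$, with $n_k\in\mathcal N$ and $m_k\perp\mathcal N$. By the definition of $\mathcal N$, $m_k$ is a linear function of $(Hx_k,x_{{\rm c},k},y_k)$. Take the controller

$$
\operatorname{col}(x_{{\rm c},k+1},u_k)=T\,G(m_k).\tag{13}
$$

The closed loop then reads $r_k:=\operatorname{col}(\chi_{k+1},z_k)=\Pi G(m_k)+Ln_k$.

Given two trajectories, let $\bar M$ be the average of $M(\psi(x))$ along the segment between their values of $m_k$. Since $\Pi U=0$, we have $\Delta r_k=\Pi\bar M\Delta m_k+L\Delta n_k$. Therefore

$$
\begin{aligned}
|\Delta r_k|^2-\theta|\Delta n_k|^2
&\le Q(\Pi\bar M\Delta m_k)\le Q(\bar M\Delta m_k)\\
&=\max_{n\in\mathcal N}\big(|\bar M(\Delta m_k+n)|^2-\theta|n|^2\big)\le\theta|\Delta m_k|^2,
\end{aligned}
$$

where the last step uses $|\bar Mv|^2\le\theta|v|^2$ and $\Delta m_k\perp\mathcal N$. As $|\Delta v_k|^2=|\Delta m_k|^2+|\Delta n_k|^2$, this is (12). Iterating (12) with $\Delta w=0$ gives the first bound in (9), and summing (12) gives the second. ∎

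To track a target, add the feedforward term $\operatorname{col}(0,u_k^*)-TG(m_k^*)$ to (13). This makes the target a closed-loop trajectory and cancels in all differences.

## IV. Example

We show that Theorem 4 cannot be extended to arbitrary pairs, even under a strict form of (7). Take the scalar plant

$$
x_{k+1}=u_k,\qquad z_k=1-\cos x_k,\qquad y_k=w_k,
$$

on $\mathcal X=\mathbb R$. It has the affine embedding $\psi(x)=\sin x$, $\mathcal P=[-1,1]$, $A=0$, $C_{\rm z}(\rho)=\rho$. With the differential controller $\delta u_k=\rho_k\,\delta y_k$, the LPV loop is

$$
\delta x_{k+1}=\rho_k\,\delta w_k,\qquad \delta z_k=\rho_k\,\delta x_k.
$$

Its free response vanishes after one step. It satisfies (7) strictly with $V(x)=2x^2$ and $\gamma=2$, because

$$
2\,\delta x_{k+1}^2+\delta z_k^2\le\tfrac12\big(2\,\delta x_k^2+4\,\delta w_k^2\big).
$$

For the zero target, controller (8) gives the closed loop

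$$
x_{k+1}=g(x_k)\,w_k,\qquad g(x)=\int_0^1\sin(\lambda x)\,d\lambda,
$$

with $g(0)=0$ and $g(\pi)=2/\pi$. All inputs below satisfy $|w_k|<5$. On that range the closed loop is smooth and Lipschitz, as required in [1].

*Stability fails for arbitrary pairs.* Under the constant input $w_k=\pi^2/2$, both $x=0$ and $x=\pi$ are equilibria.

*The gain is infinite for arbitrary pairs.* Fix $N\ge1$. Let $w_k=\pi^2/2$ for $k<N$ and $w_k=0$ afterwards. Let $\tilde w$ agree with $w$ except that $\tilde w_0=0$, and start both trajectories at $\pi$. Then $x_k=\pi$ and $\tilde x_k=0$ for $1\le k\le N$, and both vanish afterwards. Thus

$$
\|z-\tilde z\|_2=2\sqrt N,\qquad \|w-\tilde w\|_2=\pi^2/2.
$$

The initial states agree, so the offset $\zeta$ is zero, both in (9) and in [1, Def. 2]. No finite $\gamma$ works for all $N$.

The step of [1] that fails here is the identification of (3) with the differential form of (8). In this example, that form is $\delta u=g(x)\,\delta y+g'(x)\,y\,\delta x$, whereas (3) gives $\delta u=\sin(x)\,\delta y$. The proof of Theorem 4 never differentiates the controller.

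## V. Conclusion

For the plant and controller of [1], the deviation from the target is an average of responses of the LPV loop. Stability and gain bounds that hold under arbitrary scheduling therefore pass unchanged to the nonlinear tracking error, without geodesics or storage functions. Between arbitrary pairs of trajectories, these bounds can fail for that controller. Under a strict quadratic dissipation inequality, controller (13) provides them.
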